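\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\emph{Proof. }}{\hfill $\Box$\medskip}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}

\title{Sharp Memory Bounds for Stable Linear Multistep Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula that estimates a derivative from the past and present can drive a simulation only if it is stable, and the ``backward differentiation formulas'' are unstable beyond order six. We determine how much of the past stability requires. Let $p\ge3$, $0<\alpha<\pi/2$ and $0\le\kappa<1$. Up to absolute constant factors, the least number of steps of a real, zero-stable, $A(\alpha)$-stable linear multistep method of order at least $p$, with damping factor at most $\kappa$ at infinity, is
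$$p+\frac{(1-\kappa)\,p^2}{\sqrt{\pi/2-\alpha}}.$$
We find the exact asymptotic constant when $p\to\infty$ and $\sqrt{\pi/2-\alpha}=o(1-\kappa)$. We also prove that the irregularly spaced formula with lags $0,1,9,\ldots,(2p-1)^2$ is zero-stable and $A(40^\circ)$-stable at every order $p$.
\end{abstract}

\emph{MSC2020 Subject Classification:} 65L06, 65L20, 65D25, 41A17.

\section{Introduction}

A standard way to simulate a stiff equation $y'=\Phi(t,y)$ is to replace the derivative by
$$y'(t)\approx\frac{y(t)-y(t-h)}{h}\hspace{0.5in}\mbox{(the ``backward Euler'' formula)}$$
or, for more accuracy, by
$$y'(t)\approx\frac{3y(t)-4y(t-h)+y(t-2h)}{2h}\hspace{0.5in}\mbox{(the ``BDF2'' formula)}$$
and then to solve for $y(t)$. Both formulas are stable for $y'=\lambda y$ whenever $\Re\lambda<0$. Their successors of orders 3 to 6 are only \emph{$A(\alpha)$-stable}, meaning stable for $|\arg(-\lambda)|<\alpha$, with $\alpha\approx86^\circ,73^\circ,52^\circ,18^\circ$. From order 7 on they are unstable even for $y'=0$, as Cryer proved [5]. By Dahlquist's barrier [6], no linear multistep method of order above 2 reaches $\alpha=90^\circ$.

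Bard [2] gave an algorithm that builds such formulas from irregularly spaced past values, and Bard and Basyrov [3] bounded their error on a given smooth function. Those bounds do not say what happens when each estimate is used to compute the next value of the function. We show that irregular spacing removes the limit of order six. For example,
$$h\,y'(t)\approx\frac{259}{225}y(t)-\frac{75}{64}y(t-h)+\frac{25}{1152}y(t-9h)-\frac{3}{3200}y(t-25h)$$
is the third-order member of a family that is $A(40^\circ)$-stable at every order (Theorem~\ref{thm:explicit}).

The member of order $p$ reaches about $4p^2$ steps into the past. This raises the question of how far back a stable formula must reach, which we answer for all real linear multistep methods. Let $N(p,\alpha,\kappa)$ be the least number of steps that allows order $p$, angle $\alpha$, and damping of infinitely stiff components by the factor $\kappa<1$ per step. Theorem~\ref{thm:law} says that, for $p\ge3$ and $0<\alpha<\pi/2$,
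$$N(p,\alpha,\kappa)\asymp p+\frac{(1-\kappa)\,p^2}{\sqrt{\pi/2-\alpha}},$$
with constants independent of all three parameters. Theorem~\ref{thm:constant} says that
$$N(p,\alpha,\kappa)\sim\sqrt{\frac{\pi}{192}}\;\frac{1-\kappa}{1+\kappa}\;\frac{p^2}{\sqrt{\pi/2-\alpha}}
\qquad\mbox{as } p\to\infty \mbox{ and } \frac{\sqrt{\pi/2-\alpha}}{1-\kappa}\to0 .$$
These are sharp quantitative forms of Dahlquist's barrier.

The closest earlier results are those of Widlund [15] for orders 3 and 4, and of Grigorieff and Schroll [8] for all orders. They give $A(\alpha)$-stable $p$-step methods of order $p$ for every $\alpha<\pi/2$, but the damping cannot be prescribed. Jeltsch and Nevanlinna [12] showed that large stability regions force high-order methods to have large error constants; see also Section~V.2 of [10]. Klopfenstein [14] improved backward differentiation formulas by using an extra past value. Recent work includes a stable weighted formula of order seven [1] and the design of stiff methods by optimization [13]. We know of no published result that determines the growth of $N(p,\alpha,\kappa)$.

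Several ideas come from other subjects. G\"unt\"urk [9] used quadratically spaced lags to keep filter weights bounded. A square-root bound on the order of vanishing of a polynomial with restricted coefficients appears in Borwein, Erd\'elyi and K\'os [4]. We also use a sampling argument of Ehlich and Zeller [7], and an extremal inequality from the theory of Holt and Vaaler [11].

\section{Initial Calculations}

An $N$-step method, with real coefficients independent of $h$, and its \emph{symbol} are
$$\sum_{j=0}^N c_j\,y_{m-j}=h\sum_{j=0}^N b_j\,\Phi(t_{m-j},y_{m-j}),\qquad
D=\frac{\sum c_jz^j}{\sum b_jz^j}.$$
As usual, the two polynomials are coprime. Fix $0<\alpha<\pi/2$ and $0\le\kappa<1$, and put
$$\eps=\frac\pi2-\alpha,\qquad K=\frac{1+\kappa}{1-\kappa}.$$
The standard notions [10] take the following form.
\begin{enumerate}
\item The method has \emph{order at least $p$} if $D=s+O(s^{p+1})$ for $z=e^{-s}$, $s\to0$. It is classical that this forces $p\le2N$.
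\item It is \emph{zero-stable} if $D$ has no zeros in $|z|<1$ and only simple zeros on $|z|=1$.
\item It is \emph{$A(\alpha)$-stable} if $D\ne0$ and $|\arg D|<\pi/2+\eps$ in $|z|<1$.
\item It has \emph{damping factor at most $\kappa$} if $D$ has no poles in $|z|<1/\kappa$. That is, as $h\lambda\to\infty$, the characteristic roots for $y'=\lambda y$ have limits of modulus at most $\kappa$.
\end{enumerate}
We define $N(p,\alpha,\kappa)$ as the least $N$ for which a method has all four properties. For $\kappa=0$ the symbol is a polynomial, and the method is simply a formula for $y'(t)$ in terms of present and past values of $y$.

\subsection{A Test for Stability}\label{sec:test}

Let $D_0$ be a real polynomial with $\Re D_0>0$ in $|z|<1$, whose only zero on $|z|=1$ is a simple one at $z=1$. The backward Euler symbol $1-z$ qualifies. So does the BDF2 symbol $(1-z)+(1-z)^2/2$, whose real part at $z=e^{i\theta}$ is $(1-\cos\theta)^2$.

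Let $T$ be a real rational function with no poles in $|z|<1/\kappa$, and with $|T|\le\sin\eps$ on $|z|\le1$. Then $1+T\neq0$ and $|\arg(1+T)|\le\eps$ there. Hence $D=D_0(1+T)$ has properties 2, 3 and 4.

\subsection{Two Changes of Variable}

The variable $w=(1-z)/(1+z)$ maps the unit disc onto $\Pi=\{\Re w>0\}$. The order condition becomes
$$D=2\artanh w+O(w^{p+1}).$$
Let $\mathcal R(N,K)$ be the class of rational functions of $w$, of degree at most $N$, whose poles all lie in the closed disc with diameter $[-K,-1/K]$. A method with at most $N$ steps has property 4 exactly when $D\in\mathcal R(N,K)$. For constructions we also use
$$v=Kw,\qquad \zeta=\frac{1-v}{1+v}=\frac{z-\kappa}{1-\kappa z}.$$
The map $z\mapsto\zeta$ preserves the unit disc, and a polynomial of degree $d$ in $\zeta$ belongs to $\mathcal R(d,K)$.

\section{Explicit Formulas of Every Order}

Take integer lags $1=\ell_1<\cdots<\ell_p$. If $y$ is a polynomial of degree at most $p$, then $(y(t)-y(t-\ell h))/(\ell h)$ is a polynomial in $\ell$ of degree less than $p$. Extrapolating it to $\ell=0$ gives a formula of order $p$, with symbol
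\begin{equation}\label{eq:formula}
D=\sum_{j=1}^p\frac{L_j}{\ell_j}\,(1-z^{\ell_j}),\qquad L_j=\prod_{i\ne j}\frac{\ell_i}{\ell_i-\ell_j}.
\end{equation}
By uniqueness, this is the output of the algorithm of [2, 3] for the offsets $0,-\ell_1,\ldots,-\ell_p$. We can write
$$D=(1-z)\sum_{i\ge0}e_iz^i=e_0(1-z)(1+T),\qquad e_i=\sum_{j:\,\ell_j>i}\frac{L_j}{\ell_j}.$$
Testing the formula at $t=0$ on $y(t)=\prod_j(1+t/(\ell_jh))$ shows that $e_0=\sum_j1/\ell_j\ge1$. Let $\|T\|_1$ denote the sum of the absolute values of the coefficients of $T$.

\begin{theorem}\label{thm:explicit}
Let $p\ge1$.
\begin{enumerate}
\item With $\ell_j=(2j-1)^2$, formula \eqref{eq:formula} is zero-stable and $A(40^\circ)$-stable.
\item Let $0<\alpha<\pi/2$, and let $M\ge1+\pi^2/(3\cos\alpha)$ be an integer. With the lags $1$ and $Mj^2$, $1\le j<p$, formula \eqref{eq:formula} is zero-stable and $A(\alpha)$-stable.
\end{enumerate}
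\end{theorem}

\begin{proof}
By Section~\ref{sec:test}, it suffices to show that $\|T\|_1\le\cos\alpha$. In the first case $\ell_i-\ell_j=4(i-j)(i+j-1)$, so
$$L_j=\frac{(-1)^{j-1}\,((2p-1)!!)^2}{4^{p-1}(2j-1)\,(p-j)!\,(p+j-1)!}.$$
Consecutive values of $(2j-1)|L_j|$ have ratio $(p-j)/(p+j)<1$. Thus the numbers $L_j/\ell_j$ alternate in sign, decrease in size, and are bounded by $L_1/(2j-1)^3$. It follows that $e_0\ge26L_1/27$, and that $|e_i|\le L_1/(2j-1)^3$ for $\ell_{j-1}\le i<\ell_j$. Therefore
$$\|T\|_1\le\frac{27}{26}\sum_{m=3,5,7,\ldots}\frac{4(m-1)}{m^3}=\frac{27}{26}\cdot0.7276\ldots<0.756<\cos40^\circ .$$
In the second case, the product in \eqref{eq:formula} that belongs to the lag $Mj^2$ has absolute value
$$\frac{2\,((p-1)!)^2}{(p-1-j)!\,(p-1+j)!}\cdot\frac1{Mj^2-1}\le\frac{2}{(M-1)j^2}.$$
The sum of these values bounds $\sum_{i\ge1}|e_i|$. Hence $\|T\|_1\le\pi^2/(3(M-1))\le\cos\alpha$.
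\end{proof}

For the first family, the Taylor coefficients of $1/D$ are bounded by $1/(1-0.756)<5$, so the zero-stability constant is also independent of the order. The error constant $\ell_1\cdots\ell_p/(p+1)!$ does grow rapidly, and we make no claim of efficiency at a given step size.

\section{Memory Bound Theorems}

From now on $D$ is regarded as a function of $w$. In arguments about sequences we suppress the index and pass to subsequences freely. The letter $C$ denotes constants that do not depend on the index.

\subsection{Lemmas for the Lower Bounds}

For $r>0$ and $w\in\Pi$, put
$$\rho_r(w)=\max\left\{\frac{|w|}{r},\frac{r}{|w|}\right\}\frac{|w|}{\Re w}\ \ge1 .$$
Stability lets us control the symbol everywhere from its behavior at a single point.

\begin{lemma}\label{lem:growth}
Let $D$ be the symbol of an $A(\alpha)$-stable method, and let $H=\log(D/(2w))$, taken real for $w>0$. Then $\Im H\le\eps$ in the first quadrant. For $r>0$ and $w\in\Pi$, with $C$ absolute,
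$$|H(w)-H(r)|\le3\log(2\rho_r(w)),\qquad |H(w)-H(r)|\le C\,(\eps+r|H'(r)|)\,\rho_r(w)^2 .$$
\end{lemma}

The next lemma says, roughly, that contact of order $p$ at $w=0$ forces close agreement on the whole scale $|w|\ll p^2/(NK)$.

\begin{lemma}\label{lem:contact}
Fix $A>0$ and $C_0\ge1$. Consider a sequence of data $(F,\Psi,N,K,p,r)$ such that
\begin{enumerate}
\item $F\in\mathcal R(N,K)$ and $|F|\le C_0\rho_r^5$ in $\Pi$;
\item $\Psi$ is analytic with $|\Psi|\le C_0$ on $|w|\le r$, and $F-\Psi=O(w^p)$;
\item $N/p\to\infty$ and $p^2/(Ar)\ge2NK$.
\end{enumerate}
Suppose that $(F-\Psi)(r/\xi)\to W(\xi)$ for $\Re\xi>1$. If $p=3$ throughout, then $W(\xi)=O(|\xi|^{-3})$ as $\xi\to\infty$. If $p\to\infty$, then
$$|W(\xi)|\le2C_0\,|\xi|^{10}e^{-A(\Re\xi-1)}.$$
\end{lemma}

The exact constant comes from the following known inequality (compare [11]), in which $J_1$ is the Bessel function.

\begin{lemma}\label{lem:bessel}
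If $P$ is even, entire of exponential type at most $1$, and nonnegative on $\mathbb R$, then $\int_0^\infty yP(y)\,dy\ge8P(0)$. Equality holds for $P_0(y)=16J_1(y/2)^2/y^2$.
\end{lemma}

These three lemmas give the barrier near $\alpha=\pi/2$.

\begin{lemma}\label{lem:barrier}
Consider a sequence of $A(\alpha)$-stable methods with at most $N$ steps, order at least $p$, and damping factor at most $\kappa$, where all four parameters may vary. Put $a=p^2/(2NK)$. Suppose that $N/p\to\infty$, $a\to0$ and $\eps/a^2\to E<\infty$. If $p=3$ throughout, then $E>0$. If $p\to\infty$, then $E\ge\pi/48$.
\end{lemma}

The proofs are in Appendices~\ref{app:growth}--\ref{app:barrier}.

\subsection{Lemmas for the Upper Bounds}

The \emph{jet} of a function analytic at $v=0$ is the vector of its first $p$ Taylor coefficients. A \emph{jet functional} $\Lambda$ is a real linear combination of these coefficients.

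\begin{lemma}\label{lem:jets}
Let $p\ge3$, and let $\Lambda$ be a jet functional with $|\Lambda(\zeta^j)|\le1$ for $j=0,\ldots,d$.
\begin{enumerate}
\item If $d\ge2p^2$, then for $m\ge1$ and $j>d$,
$$|\Lambda(v^m)|\le\frac{2(2m+1)}{m!}\tan^m\!\left(\frac{p^2}{2d}\right),\qquad|\Lambda(\zeta^j)|\le2\left(\frac{4j}{d}\right)^p.$$
\item There is an absolute constant $C_1$ such that, if $\lambda>0$ and $d\ge C_1(p+\lambda p^2)$, then $|\Lambda(v^m)|\le C_1\lambda^{-m}$ for $m\ge1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:onesided}
Fix a function $\Psi=\gamma w^2+O(w^3)$, analytic at $0$ with real coefficients and $\gamma>0$, and fix $E>\pi\gamma/16$. Consider a sequence $(p,d,K)$ with $p\to\infty$ and $d/p^2\to\infty$, and put $a=p^2/(2dK)$. Then eventually there is a real polynomial $Q$ in $\zeta$, of degree at most $d$, such that
$$a^2Q=\Psi+O(w^p),\qquad|Q|\le a^{-1/2}\ \mbox{ in }\Pi,\qquad\Im Q\le E\ \mbox{ for }w=i\theta,\ \theta>0 .$$
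\end{lemma}

The proofs are in Appendices~\ref{app:jets} and~\ref{app:onesided}.

\subsection{The Number of Steps}

\begin{theorem}\label{thm:law}
There are absolute constants $c,C>0$ such that, for all $p\ge3$, $0<\alpha<\pi/2$ and $0\le\kappa<1$,
$$c\left(p+\frac{(1-\kappa)p^2}{\sqrt{\pi/2-\alpha}}\right)\le N(p,\alpha,\kappa)\le C\left(p+\frac{(1-\kappa)p^2}{\sqrt{\pi/2-\alpha}}\right).$$
For $\kappa=0$, the upper bound is achieved by a formula with at most $3p+3$ nonzero weights.
\end{theorem}

\begin{proof}
Since $1\le K(1-\kappa)\le2$, we may replace $1-\kappa$ by $1/K$.

\emph{Upper bound.} Let $D_0=2w(1+2w)/(1+w)^2$ be the BDF2 symbol. Then
$$\Psi=\frac{2\artanh w}{D_0}-1=\sum_{m\ge2}\psi_mw^m,\qquad|\psi_m|\le C3^m .$$
Put $\lambda=C_2/(K\sqrt\eps)$ and $d=\lceil C_1(p+\lambda p^2)\rceil$. If the absolute constant $C_2$ is large enough, every functional in Lemma~\ref{lem:jets} satisfies
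$$|\Lambda(\Psi)|\le C\sum_{m\ge2}\left(\frac3{K\lambda}\right)^m\le\sin\eps .$$
By the separation theorem in $\mathbb R^p$, the jet of $\Psi/\sin\eps$ lies in the convex hull of the jets of $\pm\zeta^j$, $0\le j\le d$. So there is a real polynomial $T$ in $\zeta$, of degree at most $d$, with $\|T\|_1\le\sin\eps$ and $T=\Psi+O(w^p)$. Carath\'eodory's theorem, applied to a facet of a rescaled hull, lets us take $T$ with at most $p$ terms.

The symbol $D_0(1+T)$ has order at least $p$ and degree at most $d+2$, and it passes the test of Section~\ref{sec:test}. For $\kappa=0$ we have $\zeta=z$, so it has at most $3(p+1)$ terms.

\emph{Lower bound.} We know that $N\ge p/2$. It remains to show that $\eps/a^2$ is bounded below, where $a=p^2/(2NK)$. Suppose that $\eps/a^2\to0$ along a sequence of methods. We may assume that $p\to\infty$, or else that $p$ is bounded, in which case we replace it by $3$. Since $N$ serves only as an upper bound for the number of steps, we may enlarge it. Multiplying it by a slowly growing factor gives $N/p\to\infty$ and keeps $\eps/a^2\to0$.

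Suppose first that $\eps\to0$. Whenever $a>\eps^{1/4}$, double $N$ until $\eps^{1/4}/2\le a\le\eps^{1/4}$. Then $a\to0$ and still $\eps/a^2\to0$, contrary to Lemma~\ref{lem:barrier}.

Otherwise we may assume that $\eps$ is bounded below, so $a\to\infty$ and $p\to\infty$. Put
$$r=\tfrac12,\qquad q=\frac1{1+D(r)}\in(0,1),\qquad F=qD,\qquad\Psi=2q\artanh w .$$
Lemma~\ref{lem:growth} gives $|F|\le8\rho_r^4$. We may therefore assume that $q\to q_*$ and $F\to F_*$, where $F_*$ is analytic in $\Pi$ and $F_*(1/2)=1-q_*$. Since $a\to\infty$, Lemma~\ref{lem:contact} applies with the same $C_0$ for every fixed $A$. Hence $W=0$, that is, $F_*=2q_*\artanh w$ near $w=1/4$. But $\artanh w$ is singular at $w=1\in\Pi$. This forces $q_*=0$ and $F_*=0$, which contradicts $F_*(1/2)=1-q_*$.
\end{proof}

Three consequences are worth recording. For fixed $\alpha$ and $\kappa$, the highest order of an $N$-step method grows like $\sqrt N$. For fixed $p\ge3$ and $\kappa$, the best angle approaches $\pi/2$ at the exact rate $N^{-2}$. Finally, methods with $O(p)$ steps, such as those of [8], must have $1-\kappa=O(\sqrt\eps/p)$, and this much damping can be achieved with $O(p)$ steps.

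\subsection{The Exact Constant}

\begin{theorem}\label{thm:constant}
Along any sequence of parameters with $p\to\infty$ and $\sqrt{\pi/2-\alpha}\,/(1-\kappa)\to0$,
$$N(p,\alpha,\kappa)=\left(\sqrt{\frac{\pi}{192}}+o(1)\right)\frac{1-\kappa}{1+\kappa}\;\frac{p^2}{\sqrt{\pi/2-\alpha}} .$$
\end{theorem}

\begin{proof}
The hypothesis says that $K\sqrt\eps\to0$. Let $N=N(p,\alpha,\kappa)$ and $a=p^2/(2NK)$. By Theorem~\ref{thm:law}, $a\asymp\sqrt\eps\to0$ and $N/p\to\infty$. Lemma~\ref{lem:barrier} gives $\liminf\eps/a^2\ge\pi/48$, which is the lower bound.

For the upper bound we replace BDF2 by a formula whose error constant is close to that of the trapezoidal rule. Fix $\eta>0$ and let
$$D_*=\frac{2w(1+\eta w)}{1+\eta w+\eta^2w^2},\qquad\mbox{so that}\qquad
\Re D_*(i\theta)=\frac{2\eta^3\theta^4}{|1+i\eta\theta-\eta^2\theta^2|^2}.$$
As a function of $z$, $D_*$ is analytic on the closed unit disc. On the circle its real part is at least a positive multiple of $|1-z|^4$. Write $D_*$ as its cubic Taylor polynomial at $z=1$ plus $(1-z)^4R(z)$, and replace $R$ by a sufficiently close real polynomial. We obtain a fixed polynomial $D_0$ in $z$, with $\Re D_0>0$ on the closed disc except at $z=1$, and with
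$$\Psi=\frac{2\artanh w}{D_0}-1=\gamma w^2+O(w^3),\qquad\gamma=\frac13+\eta^2 .$$
Since $\arg D_0(i\theta)\to\pi/2$ as $\theta\to0^+$, we have $\inf_{\theta>0}\arg D_0(i\theta)>-\pi/2$.

Fix $E'>E>\pi\gamma/16$. Put $d=\lceil p^2\sqrt{E'/\eps}/(2K)\rceil$, and now let $a=p^2/(2dK)$. Then $d/p^2\to\infty$ and $E'a^2\le\eps$. Take $Q$ from Lemma~\ref{lem:onesided} and let $D=D_0(1+a^2Q)$. This symbol has order at least $p$ and damping factor at most $\kappa$. It is eventually zero-stable, because $|a^2Q|\le a^{3/2}$. On the positive imaginary axis,
$$-o(1)\le\arg(1+a^2Q)=a^2\Im Q+O(a^3)\le E'a^2\le\eps .$$
So $|\arg D|\le\pi/2+\eps$ there. Symmetry and the maximum principle give $A(\alpha)$-stability. The number of steps is at most $d+O(1)$. Finally, let $\eta\to0$ and $E'\to\pi/48$.
\end{proof}

When $p$ or $\alpha$ is held fixed, we have determined the order of magnitude of $N(p,\alpha,\kappa)$ but not the constant.

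\section*{The Bibliography}

\begin{enumerate}
\item G. Akrivis, M. Chen and F. Yu. ``The weighted and shifted seven-step BDF method for parabolic equations.'' arXiv:2405.02872.
\item G. Bard. ``Numerically Estimating Derivatives during Simulations.'' \emph{Proceedings of MSV'11}, CSREA Press, 2011, 341--347.
\item G. Bard and A. Basyrov. ``Error Bounds on Derivatives during Simulations.'' arXiv preprint, December 2012.
\item P. Borwein, T. Erd\'elyi and G. K\'os. ``Littlewood-type problems on $[0,1]$.'' \emph{Proc. London Math. Soc.} 79 (1999), 22--46.
\item C. W. Cryer. ``On the instability of high order backward-difference multistep methods.'' \emph{BIT} 12 (1972), 17--25.
\item G. Dahlquist. ``A special stability problem for linear multistep methods.'' \emph{BIT} 3 (1963), 27--43.
\item H. Ehlich and K. Zeller. ``Schwankung von Polynomen zwischen Gitterpunkten.'' \emph{Math. Z.} 86 (1964), 41--44.
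\item R. D. Grigorieff and J. Schroll. ``\"Uber $A(\alpha)$-stabile Verfahren hoher Konsistenzordnung.'' \emph{Computing} 20 (1978), 343--350.
\item C. S. G\"unt\"urk. ``One-bit sigma-delta quantization with exponential accuracy.'' \emph{Comm. Pure Appl. Math.} 56 (2003), 1608--1630.
\item E. Hairer and G. Wanner. \emph{Solving Ordinary Differential Equations II.} Second edition, Springer, 1996.
\item J. J. Holt and J. D. Vaaler. ``The Beurling--Selberg extremal functions for a ball in Euclidean space.'' \emph{Duke Math. J.} 83 (1996), 203--248.
\item R. Jeltsch and O. Nevanlinna. ``Stability and accuracy of time discretizations for initial value problems.'' \emph{Numer. Math.} 40 (1982), 245--296.
\item T. Jensen, D. I. Ketcheson and L. L\'oczi. ``Optimized linear multistep methods for stiff problems.'' arXiv:2610.22685.
\item R. W. Klopfenstein. ``Numerical differentiation formulas for stiff systems of ordinary differential equations.'' \emph{RCA Review} 32 (1971), 447--462.
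\item O. B. Widlund. ``A note on unconditionally stable linear multistep methods.'' \emph{BIT} 7 (1967), 65--70.
\end{enumerate}

\appendix

\section{Proof of Lemma 1}\label{app:growth}

Since $|\Im H|<3\pi/2$, the Schwarz--Pick lemma gives $|H'(w)|\le3/\Re w$. Integrate from $r$ to $|w|$ along the real axis, and then along a circular arc to $w$. This gives the first estimate.

In the first quadrant, the function $(2\eps/\pi)\arg w-\Im H$ is bounded and harmonic. It vanishes on the real axis, and its lower limits on the imaginary axis are nonnegative by $A(\alpha)$-stability. It is therefore nonnegative, and in particular $\Im H\le\eps$.

It follows that $J(u)=(\eps/\pi)\log u-H(\sqrt u)$ is analytic off $(-\infty,0]$, real for $u>0$, and has $\Im J\ge0$ in the upper half-plane. By Nevanlinna's representation theorem, any such function satisfies
\begin{equation}\label{eq:pick}
\frac{J(u)-J(u_0)}{u-u_0}=b+\int_{[0,\infty)}\frac{d\nu(t)}{(u+t)(u_0+t)},
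\end{equation}
with $b\ge0$ and a positive measure $\nu$. Take $u=w^2$ and $u_0=r^2$. Since $|u+t|\ge(|u|+t)\Re w/|w|$, comparison with \eqref{eq:pick} at $u=u_0$ gives
$$|J(u)-J(u_0)|\le2u_0J'(u_0)\,\rho_r(w)^2=\left(\frac{2\eps}\pi-rH'(r)\right)\rho_r(w)^2 .$$
The second estimate follows, because $|\log(w/r)|\le C\rho_r(w)$. \hfill$\Box$

\section{Proof of Lemma 2}\label{app:contact}

Put $\tau=p^2/(Ar)\ge2NK$. Constants may depend on $A$ and $C_0$.

\emph{Step 1: growth to the left of the axis.} For $\Re w\ge1/\tau$ we have $\rho_r(w)\le Cp^2|\tau w|^2$, so $|F|\le Cp^{10}|\tau w|^{10}$ there. Let $w_i$ be the poles of $F$, with multiplicity, and put
$$B(w)=\prod_i\frac{w-w_i}{w-2/\tau+\overline{w_i}} .$$
On the line $\Re w=1/\tau$ we have $|B|=1$ and $|\tau w-2|=|\tau w|$. By the maximum principle, $|FB|\le Cp^{10}|\tau w-2|^{10}$ to the left of this line. In that half-plane,
$$|B(w)|^{-2}=\prod_i\left(1+\frac{4(1/\tau-\Re w)(1/\tau-\Re w_i)}{|w-w_i|^2}\right).$$
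There are at most $N$ poles, and each satisfies $|w_i|\ge1/K\ge2N/\tau$. If also $|w|\le\theta/K$ with $\theta\le1/2$, it follows that
$$\log\frac1{|B(w)|}\le\tau'\left(\frac1\tau-\Re w\right),\qquad\tau'=\frac{1+1/(2N)}{(1-\theta)^2}\,\tau .$$
Combining the two half-planes, for $|w|\le\min\{r,\theta/K\}$ we obtain
\begin{equation}\label{eq:left}
|F-\Psi|\le Cp^{10}(2+\tau|w|)^{10}\exp\big(\tau'\max\{0,-\Re w\}\big).
\end{equation}
If $p=3$, then $\tau r$ is constant. With $\theta=1/2$, \eqref{eq:left} bounds $F-\Psi$ on $|w|\le\min\{r,1/\tau\}$. The Schwarz lemma gives $|F-\Psi|\le C|w/r|^3$ there, which proves the first claim.

\emph{Step 2: using the zero of order $p$.} Let $p\to\infty$. Choose $R\to\infty$ so slowly that $\theta=Rp/N\to0$ and $R\log(pR)/p\to0$. Then $\tau'/\tau\to1$. Put $u=\tau'w/(2p)$. Eventually \eqref{eq:left} holds on $|u|\le R$, and it gives
$$V(u):=\frac1p\log|F-\Psi|+\Re u\le|\Re u|+\frac CR .$$
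We compare $V$ with the even function
$$U(u)=\Re\sqrt{1+u^2}+\log\left|\frac{u}{1+\sqrt{1+u^2}}\right|,$$
where the principal square root is used on the plane slit along $\pm i[1,\infty)$. On this slit plane $U-\log|u|$ is harmonic. On the slits $U=0$. For large $u$ with $\Re u\ge0$,
$$U(u)=\Re u-\Re\frac1{2u}+O(|u|^{-3}).$$
Because $F-\Psi=O(w^p)$, the difference $V-U$ is subharmonic in the slit disc $|u|<R$, including at $0$. It is at most $C/R$ on the boundary, and hence inside.

Put $\xi=r/w$ and $A'=A\tau/\tau'$, so that $p/(2u)=A'\xi$ and $A'\to A$. On the semicircle $|u|=R^{1/3}$, $\Re u\ge0$, we have shown that
\begin{equation}\label{eq:arc}
\log|F-\Psi|\le-A'\Re\xi+Cp/R .
\end{equation}
This semicircle is $|\xi|=X$, where $X=p/(2A'R^{1/3})\to\infty$.

\emph{Step 3: passing to the scale $r$.} On the region $\Re\xi>1$, $|\xi|<X$, consider the subharmonic function
$$\log|(F-\Psi)(r/\xi)|+A'(\Re\xi-1)-\log\big(2C_0|\xi|^{10}\big).$$
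On the line $\Re\xi=1$ we have $\rho_r(r/\xi)=|\xi|^2$, so the function is at most $0$. On the arc it is at most $Cp/R$, by \eqref{eq:arc}. The harmonic measure of the arc at a fixed point $\xi$ is $O(1/X)$, by comparison with the half-disc. So the value at $\xi$ is at most $O(p/(RX))=O(R^{-2/3})$. Passing to the limit proves the second claim. \hfill$\Box$

\section{Proof of Lemma 3}\label{app:bessel}

Assume that the integral is finite. The Fej\'er--Riesz theorem for integrable functions of exponential type gives $P=|f|^2$ on $\mathbb R$, with $f$ entire of type at most $1/2$. The even part $f_e$ of $f$ satisfies $|f_e|^2\le P$ and $|f_e(0)|^2=P(0)$.

Regard $f_e$ as a radial function on $\mathbb R^2$. It is square integrable, and by the Paley--Wiener theorem its Fourier transform is supported in the disc of radius $1/2$. The Cauchy--Schwarz inequality and Plancherel's theorem give
$$P(0)\le\frac{\pi/4}{(2\pi)^2}\int_{\mathbb R^2}|f_e|^2\le\frac18\int_0^\infty yP(y)\,dy .$$
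Equality for $P_0$ follows from $P_0(0)=1$ and $\int_0^\infty J_1(t)^2\,dt/t=1/2$. \hfill$\Box$

\section{Proof of Lemma 4}\label{app:barrier}

\emph{Step 1: a limit function.} Let $H$ be as in Lemma~\ref{lem:growth}, and put
$$\mu(r)=|H(r)|+r|H'(r)|+r^2 .$$
For each method, $\mu$ is continuous and tends to $0$ with $r$. If $\mu(a)\le a$, take $r=a$. Otherwise take $r<a$ with $\mu(r)=a$. Write $\mu=\mu(r)$, so that $a^2\le\mu\le a$ in both cases.

We may assume that $r^2/\mu\to q\in[0,1]$. Then $\eps/\mu\to Eq$. This is immediate in the first case, and in the second case both ratios tend to $0$. Lemma~\ref{lem:growth} now gives
$$|H|\le C\mu\rho_r^2,\qquad|e^H-1|\le|H|e^{|H|}\le C\mu\rho_r^5 .$$
So we may assume that $H(r/\xi)/\mu\to G(\xi)$ locally uniformly in $\Pi$. The limit is real for $\xi>0$, and
\begin{equation}\label{eq:limit}
|G|\le C\rho_1^2,\qquad|G(1)|+|G'(1)|+q=1,\qquad\Im G\le Eq\ \mbox{ in the fourth quadrant}.
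\end{equation}
Since $r\le a$, Lemma~\ref{lem:contact} applies with $A=1$ to
$$F=\frac1\mu\left(\frac D{2w}-1\right),\qquad\Psi=\frac1\mu\left(\frac{\artanh w}w-1\right).$$
As $\mu\to0$, the function in its conclusion is $W(\xi)=G(\xi)-q/(3\xi^2)$. In either case of the lemma, $W(\xi)=O(\xi^{-3})$ along the positive axis.

\emph{Step 2: $Eq>0$.} Suppose that $Eq=0$. Then $J(u)=-G(u^{-1/2})$ has a representation \eqref{eq:pick}, so it is nondecreasing and concave for $u>0$. Also $J(u)=-qu/3+O(u^{3/2})$ as $u\to0^+$. Thus $J(u)/u$ is nonnegative and nonincreasing, with limit $-q/3$ at $0$. It follows that $q=0$ and $G=0$, contrary to \eqref{eq:limit}. Hence $E>0$ and $q>0$.

\emph{Step 3: the constant.} Let $p\to\infty$. Let $P\ge0$ be an even Schwartz function whose Fourier transform is supported in $[-b,b]$, with $b<1$. For $t>0$, consider
$$I=\int_{\Im Z=t}G(-iZ)\,ZP(Z)\,dZ ,$$
which does not depend on $t$. Substitute $G(-iZ)=W(-iZ)-q/(3Z^2)$. The term with $W$ contributes nothing, as we see by letting $t\to\infty$. Indeed $W(-iZ)=O(|Z|^{10}e^{-t})$ by Lemma~\ref{lem:contact}, while $P(Z)=O(|Z|^{-13}e^{bt})$. Since $P$ is even, $\int_{\Im Z=t}P(Z)\,dZ/Z=-\pi iP(0)$. Therefore $I=\pi iqP(0)/3$.

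For $0<t\le1$, \eqref{eq:limit} gives $|G(t-iy)|\le C(1+|y|)^4t^{-2}$. An analytic function with this growth has a tempered boundary distribution as $t\to0$. Also $(y+it)P(y+it)\to yP(y)$ in the Schwartz space. Taking imaginary parts and using symmetry, we find
$$\frac{\pi q}{3}P(0)=\lim_{t\to0}\,2\int_0^\infty\Im G(t-iy)\,yP(y)\,dy\le2Eq\int_0^\infty yP(y)\,dy .$$
Choose an even Schwartz function $\chi$ with $0\le\chi\le\chi(0)=1$ and Fourier transform supported in $[-1,1]$. For small $\eta>0$ take $P(y)=P_0((1-2\eta)y)\chi(\eta y)$. By Lemma~\ref{lem:bessel}, the last integral is at most $8/(1-2\eta)^2$. Letting $\eta\to0$ gives $E\ge\pi/48$. \hfill$\Box$

\section{Proof of Lemma 5}\label{app:jets}

\emph{Part 1.} Write $\zeta=e^{-\sigma}$, so that $v=\tanh(\sigma/2)$. Then $P(t)=\Lambda(e^{-t\sigma})$ is a polynomial of degree less than $p$, bounded by $1$ at the integers of $[0,d]$. Let $M=\max_{[0,d]}|P|$. Markov's inequality gives $|P'|\le2p^2M/d\le M$ on $[0,d]$. Hence $M\le1+M/2$, so $M\le2$. Comparison with the Chebyshev polynomial gives the bound for $j>d$.

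Markov's inequality for higher derivatives gives $|\Lambda(\sigma^l)|=|P^{(l)}(0)|\le2(2p^2/d)^l/(2l-1)!!$. Since $(2l-1)!!\ge2^l\,l!/(2l+1)$, we obtain
$$\big|\Lambda\big((\sigma/2)^l\big)\big|\le\frac{2(2l+1)}{l!}\left(\frac{p^2}{2d}\right)^l .$$
The Taylor coefficients of $\tanh^m$ vanish below degree $m$ and are dominated by those of $\tan^m$. Also $(2l+1)/l!$ decreases for $l\ge1$. This gives the bound on $\Lambda(v^m)$.

\emph{Part 2.} For $\lambda\ge1/2$ the claim follows from Part 1. The case $\lambda<1/p$ follows from the case $\lambda=1/p$ after doubling $C_1$. So assume that $1/p\le\lambda<1/2$ and $d\ge200\lambda p^2$. We must bound the coefficients of
$$S(x)=\Lambda\left(\frac v{1+xv}\right)=\sum_{m\ge0}(-x)^m\Lambda(v^{m+1}),$$
a polynomial of degree less than $p$. For $\Re x>0$ we have
\begin{equation}\label{eq:series}
\frac v{1+xv}=\frac1{1+x}\Big(1-(1-Y)\sum_{j\ge1}Y^{j-1}\zeta^j\Big),\qquad Y=\frac{x-1}{x+1}.
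\end{equation}
Let $S_0(x)$ be the result of applying $\Lambda$ to the terms of degree at most $d$ in $\zeta$. Since $|1-Y|/(1-|Y|)\le|1+x|/\Re x$, we have $|S_0|\le2/\Re x$. Moreover, $S-S_0$ has a zero of order at least $d$ at $x=1$.

Put $t=(x-\lambda)/(\lambda p)$ and $f(t)=S(x)/(1+t)^{2p}$, and now let $M=\max_{\Re t\ge0}|f|$. We may assume that $M>0$. For $t=iy$ with $|y|\le1$ we have $|S|\le2^pM$. For $|y|\ge4$, Chebyshev's growth bound then gives
$$|f(iy)|\le M\left(\frac{4|y|}{1+y^2}\right)^p<M.$$
So the maximum is attained at a point $t=iy_0$ with $|y_0|\le4$.

The function $f$ is a polynomial of degree at most $2p$ in $(1-t)/(1+t)$. By Bernstein's inequality, $|f'|\le4pM$ in $\Re t\ge0$. Hence $|f|\ge M/2$ at $t=iy_0+1/(8p)$, which is the point $x_1=9\lambda/8+i\lambda py_0$.

The Blaschke factor of the half-plane $\Re x>\lambda$ that vanishes at $1$ is $B(x)=(x-1)/(x+1-2\lambda)$. It satisfies
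$$1-|B(x_1)|^2=\frac{\lambda(1-\lambda)/2}{|x_1+1-2\lambda|^2}\ge\frac{\lambda/4}{1+16\lambda^2p^2}\ge\frac1{68\lambda p^2},$$
so $|B(x_1)|^d\le1/4$. The Schwarz lemma, applied to $(S-S_0)/(1+t)^{2p}$, gives
$$\frac M2\le\frac2\lambda+\frac14\left(M+\frac2\lambda\right),\qquad\mbox{that is,}\qquad M\le\frac{10}\lambda .$$
By the maximum principle on each side of $\Re t=0$, we have $|S|\le M\max\{|1+t|,|1-t|\}^{2p}$ everywhere. For $|x|\le\lambda$ we have $|t|\le2/p$, so $|S|\le10e^4/\lambda$. Cauchy's estimates finish the proof. \hfill$\Box$

\section{Proof of Lemma 6}\label{app:onesided}

\emph{Step 1: separation.} Suppose that the claim fails along a subsequence. Let $\mathcal K$ be the set of real polynomials $Q$ in $\zeta$, of degree at most $d$, that satisfy the two inequalities of the lemma. This set is compact and convex. Eventually it contains every such polynomial with $\sup_\Pi|Q|\le E$. The jet of $\Psi/a^2$ is not the jet of a member of $\mathcal K$, so there is a jet functional with
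$$\max_{\mathcal K}\Lambda=1<\Lambda(\Psi)/a^2 .$$
In particular, Part 1 of Lemma~\ref{lem:jets} applies to $E\Lambda$.

Put $a'=aK=p^2/(2d)\to0$ and $\omega=w/a=v/a'$. Then
$$|\Lambda(\omega^m)|\le\frac{2(2m+1)}{E\,m!}\left(\frac{\tan a'}{a'}\right)^m .$$
We may assume that $\Lambda(\omega^m)\to\Lambda_m$ for each $m\geq1$. Dominated convergence gives
\begin{equation}\label{eq:dual}
\gamma\Lambda_2\ge1,\qquad\Lambda\left(\frac\omega{1+\xi\omega}\right)\to S(\xi):=\sum_{m\ge0}(-\xi)^m\Lambda_{m+1},
\end{equation}
and $S$ is entire of exponential type at most $1$.

\emph{Step 2: rational test functions.} Put $x=1/\omega$, so that $\omega/(1+\xi\omega)=1/(x+\xi)$. Fix $\xi\in\Pi$. By \eqref{eq:series}, used at the point $\xi/a'$, the coefficient of $\zeta^j$ in this function is $O(a'e^{-ca'j})$ for $j\ge1$, where $c>0$ depends on $\xi$. Since $a'd=p^2/2$ and $p\to\infty$,
$$\sum_{j>d}a'e^{-ca'j}(4j/d)^p\to0 .$$
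By Lemma~\ref{lem:jets}, truncation at degree $d$ therefore changes the value of $\Lambda$ by $o(1)$. It also changes the function by $o(1)$, uniformly on $|\zeta|\le1$.

Now let $\varphi(x)=\sum_i\beta_i/(x+\xi_i)$ be a fixed finite sum, real for real $x$, with $\xi_i\in\Pi$. Put $g(y)=\Im\varphi(-iy)$. The points $x=-iy$ with $y>0$ correspond to the positive imaginary $w$-axis. If $\sup_{y>0}g<E$, the truncations of $\varphi$ eventually lie in $\mathcal K$, and so
\begin{equation}\label{eq:test}
\sum_i\beta_iS(\xi_i)\le1 .
\end{equation}
By scaling, $|\sum_i\beta_iS(\xi_i)|\le\sup_\Pi|\varphi|/E$ for every such $\varphi$. Taking a pair of conjugate poles gives $|S(\xi)|\le C/\Re\xi$ in $\Pi$. A function of exponential type that is bounded on one vertical line is bounded in every vertical strip. Hence $S$ is bounded in $\Re\xi\ge0$.

\emph{Step 3: the limit problem.} Suppose in addition that $\varphi=O(x^{-2})$ at infinity. The residue theorem in $\Pi$ gives
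$$\frac1{2\pi}\int_{\mathbb R}\varphi(-iy)S(iy)\,dy=\sum_i\beta_iS(\xi_i),\qquad\int_{\mathbb R}\varphi(iy)S(iy)\,dy=0 .$$
Define $P$ by $yP(y)=-\Im S(iy)$ for real $y$. It is even and entire of type at most $1$, with $P(0)=\Lambda_2$. Subtracting the two identities turns \eqref{eq:test} into
\begin{equation}\label{eq:g}
\frac2\pi\int_0^\infty g(y)\,yP(y)\,dy\le1 .
\end{equation}
This inequality extends to every real $g\in C_c^\infty(0,\infty)$ with $\max g<E$. To see this, put
$$\varphi_g(x)=\frac2\pi\int_0^\infty\frac{y\,g(y)}{x^2+y^2}\,dy .$$
Its boundary values satisfy $\Im\varphi_g(-iy)=g(y)$ for $y>0$. The function $(1+x)^2\varphi_g$ is analytic in $\Pi$ and continuous on its closure, including $\infty$. It is therefore a uniform limit of real polynomials in $(x-1)/(x+1)$. Divide these by $(1+x)^2$, and split the pole at $-1$ into nearby simple poles. This produces test functions $\varphi=O(x^{-2})$ with $\sup_\Pi|1+x|^2|\varphi-\varphi_g|\to0$. Since $yP(y)$ is bounded, \eqref{eq:g} passes to the limit.

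As $g$ may be arbitrarily negative, \eqref{eq:g} forces $P\ge0$. Letting $g$ increase to $E$ then gives $\int_0^\infty yP(y)\,dy\le\pi/(2E)$. By Lemma~\ref{lem:bessel},
$$\Lambda_2=P(0)\le\frac\pi{16E}<\frac1\gamma ,$$
which contradicts \eqref{eq:dual}. \hfill$\Box$

\end{document}
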